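\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Recovery in the Hypergraph Stochastic Block Model: The Limits of Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far a sample of the dense $d$-uniform hypergraph stochastic block model, with $n$ vertices and clusters of size $s$, can be compressed without losing the clusters. We allow any \emph{sketch}, meaning any function of the hypergraph that can be updated when a hyperedge is added. The adjacency matrix used by Cole and Zhu is one example. For $d\ge3$ we show that this matrix has a sharp recovery threshold at an explicit $s^*=\Theta((n^{d-2}\log n)^{1/(2d-3)})$, and that no sketch with $o(n^2s^*/\log n)$ bits improves on this threshold, even in the constant. We also find the least size of a successful sketch up to a factor $\log^2n$, apart from constant-factor windows around finitely many values of $s$. Its exponent is a piecewise linear function of $\log s/\log n$ with $d-2$ jumps. The lower bounds are unconditional and hold for decoders with unlimited running time.
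\end{abstract}

\maketitle

\section{Introduction}

\subsection{Clustering a hypergraph from a summary}
A $d$-uniform hypergraph on $n$ vertices can take $\binom nd$ bits to store, so many clustering methods first replace it by something smaller. The usual choice is the \emph{adjacency matrix} $A$, also called the similarity matrix, in which $A_{uv}$ counts the hyperedges through $u$ and $v$ \cite{CZ,GJ,KBG}.

Cole and Zhu \cite{CZ} used this reduction to recover planted clusters of size $\Omega(\sqrt n)$ in a dense random hypergraph. They also showed that clusters smaller than a constant times $\log^{1/(d-1)}n$ cannot be recovered at all. They suspected that a spectral method for clusters of size $o(\sqrt n)$ would have to use the full tensor instead of the matrix. This leads to two questions about the reduction itself. How small can the clusters be before $A$ stops determining them? And could another summary of comparable size do better?

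\subsection{Hypergraph stochastic block models and sketches}
Throughout, $d\ge2$ and $0<q<p<1$ are fixed, $n=ks\to\infty$, and $\max\{d,3\}\le s\le n/2$. Implicit constants may depend on $d,p,q$. Let $\EE=\binom{[n]}d$. We identify a hypergraph with its set of hyperedges and with its indicator vector $T\in\{0,1\}^{\EE}$. For $\theta\in[0,1]^{\EE}$, let $\PP_\theta$ be the law under which the $T_e$ are independent with means $\theta_e$.

\begin{definition}[Hypergraph stochastic block model \cite{GD,CZ}]
Let $\mathfrak C$ be the set of partitions of $[n]$ into $k$ clusters of size $s$. For $\CC=\{C_1,\dots,C_k\}\in\mathfrak C$, let $\theta_\CC$ equal $p$ on the $d$-sets that lie inside a cluster and $q$ on all others. The HSBM with partition $\CC$ is $\PP_{\theta_\CC}$.
\end{definition}

\begin{definition}[Sketch]\label{def:sketch}
A function $\Phi$ on the subsets of $\EE$ is a \emph{sketch} if
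\[
\Phi(E)=\Phi(E')\quad\Longrightarrow\quad \Phi(E\cup\{e\})=\Phi(E'\cup\{e\})\qquad\text{for all } e\notin E\cup E'.
\]
Its \emph{size}, in bits, is $\log_2$ of the number of values it takes. A \emph{decoder} maps $\Phi(T)$ to a partition $\hat\CC\in\mathfrak C$. The \emph{success probability} of $\Phi$ is the maximum over decoders of $\PP(\hat\CC=\CC)$, where $\CC$ is uniform in $\mathfrak C$ and $T\sim\PP_{\theta_\CC}$.
\end{definition}

Our lower bounds also cover randomized sketches and decoders, since one can fix their random choices.

\subsection{Our results}
For $d\ge3$ put
\begin{equation}\label{eq:sstar}
s^*=\left(\frac{4\,(d-2)!\,q(1-q)}{(p-q)^2}\;n^{d-2}\log n\right)^{\frac1{2d-3}}.
\end{equation}

\begin{theorem}\label{thm:intro}
Let $d\ge3$ and fix $\eps\in(0,1)$. If $s\ge(1+\eps)s^*$, then the clusters can be recovered exactly from $A$ with probability $1-o(1)$. If $s\le(1-\eps)s^*$, then every sketch of size $o(n^2s^*/\log n)$ has success probability $o(1)$.
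\end{theorem}

The matrix $A$ is a sketch of size $O(n^2\log n)$. So $s^*$ is its sharp threshold, and any sketch with a lower threshold must be larger by a power of $n$. Theorem~\ref{thm:sharp} gives the precise statement.

This is the first of $d-2$ such jumps (Theorem~\ref{thm:main} and Corollary~\ref{cor}). For example, if $d=3$ and $s=n^{\alpha}$, the smallest successful sketch has size $n^{\beta+o(1)}$, where
\[
\beta=\begin{cases}3-2\alpha,&0<\alpha<1/3,\\ 3-3\alpha,&1/3<\alpha\le2/3,\\ 1,&2/3\le\alpha<1.\end{cases}
\]
As $\alpha$ falls through $1/3$, the exponent jumps from $2$ to $7/3$. At the cluster size $s=\Theta(\sqrt n)$ treated in \cite{CZ}, the exponent is $3/2$ for every $d$.

\subsection{Why sketches?}
Some restriction on the summary is needed, since otherwise it could be the maximum likelihood partition itself. Definition~\ref{def:sketch} keeps just one feature of $A$, which is that it can be updated without looking at the hypergraph again.

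Every sum $\sum_{e}T_e\phi(e)$ with values in a commutative monoid is a sketch. This includes linear measurements over the integers or a finite field \cite{AGM}, fixed samples of hyperedges, and the unweighted graph projection. Mergeable summaries \cite{merge} are sketches if their value does not depend on the order of merging. In particular, Theorem~\ref{thm:intro} applies to any $n\times n$ matrix whose entries are linear in $T$ with polynomially bounded integer coefficients, such as a slice or a signed contraction of the tensor. It even applies to $o(s^*/\log^2n)$ such matrices taken together.

\subsection{Comparison with previous results}
The table compares Theorem~\ref{thm:intro} with \cite{CZ} for $d\geq3$.

\begin{center}\small
\begin{tabular}{llll}
\hline\hline
Source & Data & Cluster size & Conclusion\\
\hline
\cite{CZ}, spectral & hypergraph & $s\gtrsim\sqrt n$ & efficient recovery\\
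\cite{CZ}, counting & $A$ & $s\gtrsim\sqrt n\log^{1/(2d-4)}n$ & efficient recovery\\
\cite{CZ}, lower bound & hypergraph & $s\lesssim\log^{1/(d-1)}n$ & no recovery\\
This paper & $A$ & $s\ge(1+\eps)s^*$ & recovery\\
This paper & any $o(n^2s^*/\log n)$-bit sketch & $s\le(1-\eps)s^*$ & no recovery\\
\hline
\end{tabular}
\end{center}

Recovery of two clusters from $A$ at logarithmic degree was studied in \cite{KBG,GJ}. In that regime $A$ loses nothing, because it determines the hypergraph with high probability \cite{BGP}. The density at which such reconstruction fails was found in \cite{BGPY}. Alaluusua and Vinay Kumar \cite{AK} recover a single planted clique of size $\omega(\sqrt n)$ from $A$. These papers concern particular projections, and do not compare them with all other summaries.

The closest sketching result we know is due to Rashtchian, Woodruff, Ye and Zhu \cite{RWYZ}. They show that detecting a planted $s$-clique in a graph takes $\tilde\Omega(n^2/s^4)$ linear measurements. Memory bounds for related detection problems appear in \cite{GHPS}. Gribelyuk, Lin, Woodruff, Yu and Zhou \cite{lift} transfer lower bounds from real to integer linear sketches. Their inputs contain discrete Gaussian noise of large variance, whereas ours are $0/1$ vectors.

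Our proofs borrow several ideas. Swapping two vertices is the perturbation used in \cite{CX,CZ}, and averaging over a random perturbation is standard for real linear sketches \cite{ANPW}. Barnes, Han and \"Ozg\"ur \cite{BHO} showed that $b$ bits computed from a dense Bernoulli vector have Fisher information of trace $O(b)$. We obtain a bound of this kind by the entropy argument of \cite{IMR}, after extracting fair coins from the data in the manner of \cite{McD}. We also use the truncated second moment method, as in \cite{AV}.

We add two ingredients. For a sketch, a \emph{single} matrix of trace $O(b)$ controls all parameter values at once (Theorem~\ref{thm:sens}). And a swap splits into one part that a small sketch cannot see and another that is too weak to locate even in the full hypergraph (Section~\ref{sec:swap}).

\section{Sketching algorithm and main results}

For $1\le r\le d$, let $W_r$ be the inclusion matrix with rows indexed by $\binom{[n]}r$ and columns by $\EE$. Thus $(W_rT)_f$ counts the hyperedges containing $f$. We regard $A$ as the vector $W_2T$. For $2\le r\le d$ put
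\[
s_r=(n^{d-r}\log n)^{\frac1{2d-r-1}},\qquad B_r=\frac{n^d}{s^{2d-r-1}}.
\]
Then $\sqrt n\gg s_2\gg\dots\gg s_d$, and
\begin{equation}\label{eq:B}
B_{r+1}=sB_r,\qquad n^r/B_r=(s/s_r)^{2d-r-1}\log n.
\end{equation}
Algorithm~\ref{alg} stores signed sums of the counts $W_rT$ and decodes by least squares.

\begin{algorithm}[h]
\caption{}\label{alg}
Given $T$, the cluster size $s$, an order $r\in\{2,\dots,d\}$ and a constant $c_1\ge50$:
\begin{enumerate}
\item Let $N=\binom nr$ and $m=\lceil c_1(n+B_r)\log n\rceil$. If $m\ge N$, let $G=I$. Otherwise let $G$ be the $m\times N$ sign matrix of Lemma~\ref{lem:G}, which does not depend on $T$.
\item Store $\Phi(T)=GW_rT$.
\item Output a partition $\DD\in\mathfrak C$ that minimizes $\|\Phi(T)-GW_r\theta_\DD\|$.
\end{enumerate}
\end{algorithm}

Here and below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\begin{theorem}\label{thm:main}
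There are constants $c_0,c_1>0$, depending only on $d,p,q$, such that the following hold for $2\le r\le d$.
\begin{enumerate}
\item If $s\ge c_1s_r$, then Algorithm~\ref{alg} uses a sketch of size $O((n+B_r)\log^2n)$ and recovers each $\CC\in\mathfrak C$ with probability $1-O(1/n)$.
\item If $r=2$, or if $r\geq3$ and $s\le c_0s_{r-1}$, then every sketch of size $o(n+B_r)$ has success probability $o(1)$.
\item In the setting of (2), suppose that $k\to\infty$ and that the size is $o(B_r)$. Then any decoder places together, in expectation, only an $o(1)$ fraction of the pairs that are together in $\CC$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Put $\alpha_r=\frac{d-r}{2d-r-1}$ for $2\le r\le d$, and $\alpha_1=\infty$. Let $s=n^{\alpha+o(1)}$ with $\alpha_r<\alpha<\alpha_{r-1}$. Then the least size of a sketch with success probability at least $1/2$ is $n^{\beta+o(1)}$, where
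\[
\beta=\max\{1,\ d-(2d-r-1)\alpha\}.
\]
For $2\le r\le d-1$, the exponent $\beta$ jumps from $r$ to $r+\alpha_r$ as $\alpha$ decreases through $\alpha_r$.
\end{corollary}

\begin{proof}
Parts (1) and (2) of Theorem~\ref{thm:main} both apply for large $n$, and $n+B_r=n^{\beta+o(1)}$. At $s=n^{\alpha_r}$ we have $B_r=n^r$ and $B_{r+1}=n^{r+\alpha_r}$.
\end{proof}

We can locate the first jump exactly. Let $Y_r(\CC)$ be the indicator vector of the $r$-sets that lie inside a cluster of $\CC$, and write $Y=Y_2$.

\begin{theorem}\label{thm:sharp}
Let $d\ge3$ and fix $\eps\in(0,1)$.
\begin{enumerate}
\item If $s\ge(1+\eps)s^*$, then with probability $1-o(1)$ the partition $\CC$ is the unique maximizer of $\langle A,Y(\DD)\rangle$ over $\DD\in\mathfrak C$.
\item If $s\le(1-\eps)s^*$, then every sketch of size $o(B_3)$ has success probability $o(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} follows, because $B_3=n^d/s^{2d-4}=\Omega(n^2s^*/\log n)$ when $s\le s^*$.

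Sections~\ref{sec:eig} and~\ref{sec:sens} give the algebraic and probabilistic tools. Section~\ref{sec:swap} applies them to a swap of two vertices, and Section~\ref{sec:lower} deduces the lower bounds. Sections~\ref{sec:alg} and~\ref{sec:adj} prove the two recovery statements.

\subsection{Running time}
A random sign matrix serves as $G$ with high probability, so the sketch can be computed in polynomial time. As usual, the description of $G$ is not counted in the size. Both of our decoders use exhaustive search. Thus $A$ determines the clusters well below $\sqrt n$, but we make no claim about finding them efficiently there.

\section{Eigenvalues of inclusion matrices}\label{sec:eig}

We use the following standard facts about the Johnson scheme; see \cite{Wil} and \cite[Chapter~6]{GM}.

\begin{lemma}\label{lem:johnson}
For $n\ge2d$ there is an orthogonal decomposition $\R^\EE=V_0\oplus\dots\oplus V_d$ with $\dim V_j=\binom nj-\binom n{j-1}$. The projectors $\Pi_j$ onto the $V_j$ span the space of matrices that are invariant under all permutations of $[n]$. Moreover,
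\[
W_r^\top W_r=\sum_{j=0}^r\binom{d-j}{r-j}\binom{n-r-j}{d-r}\Pi_j.
\]
\end{lemma}

Write $\Pi_{\le r}=\Pi_0+\dots+\Pi_r$. The lemma gives
\begin{equation}\label{eq:W}
\|W_r\|^2=O(n^{d-r}),\qquad \|W_rx\|^2\ge\binom{n-2r}{d-r}\|\Pi_{\le r}x\|^2.
\end{equation}
By symmetry, every diagonal entry of $\Pi_{\le r}$ equals $\binom nr/\binom nd$. If $x=\Pi_{\le r}x$, then $x_e^2\le(\Pi_{\le r})_{ee}\|x\|^2$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:flat}
\|x\|_\infty=O(\|x\|/\sqrt n)\qquad\text{if } x=\Pi_{\le r}x \text{ and } r<d.
\end{equation}
Finally, counting the $d$-sets through a given $r$-set gives
\begin{equation}\label{eq:mean}
W_r\theta_\CC=q\binom{n-r}{d-r}\1+\gamma_rY_r(\CC),\qquad \gamma_r:=(p-q)\binom{s-r}{d-r}=\Theta(s^{d-r}).
\end{equation}

\section{The sensitivity of a sketch}\label{sec:sens}

Let $\TV_\Phi(\theta,\theta')$ be the total variation distance between the laws of $\Phi(T)$ under $\PP_\theta$ and $\PP_{\theta'}$. The next theorem says that a sketch of size $b$ responds to about $b$ directions in parameter space, and that these directions are the same everywhere. It is the only place where we use the update property.

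\begin{theorem}\label{thm:sens}
Let $\Phi$ be a sketch of size $b$, and let $0<\eta<1/2$. There is a positive semidefinite matrix $J$ with $\tr J\le2b$ such that
\[
\TV_\Phi(\theta,\theta')^2\le\eta^{-2}(\theta'-\theta)^\top J(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in[\eta,1-\eta]^\EE.
\]
\end{theorem}

\begin{proof}
Let $(\xi_e)_{e\in\EE}$ be independent, with values $1,-1,0$ taken with probabilities $\eta,\eta,1-2\eta$. Define
\[
R=\{e:\xi_e\ne0\},\quad S=\Phi(\{e:\xi_e=1\}),\quad X=\E[\xi\mid R,S],\quad J=\E XX^\top.
\]
None of these depends on $\theta$ or $\theta'$.

Given $R$, the $\xi_e$ with $e\in R$ are independent uniform signs, and the others vanish. By Pinsker's inequality, a sign with mean $x$ has relative entropy at least $x^2/2$ with respect to a uniform sign. Mutual information is superadditive over independent variables, so
\[
b\ge I(\xi;S\mid R)\ge\sum_eI(\xi_e;S\mid R)\ge\frac12\sum_e\E X_e^2=\frac12\tr J.
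\]

Now take $\theta\in[\eta,1-\eta]^\EE$. Independently of $\xi$, let $U_e$ be independent Bernoulli variables with means $(\theta_e-\eta)/(1-2\eta)$. Set $T_e=(1+\xi_e)/2$ for $e\in R$, and $T_e=U_e$ otherwise. Then $T\sim\PP_\theta$. This hypergraph is obtained from the subset $\{e:\xi_e=1\}$ of $R$ by adding the hyperedges $e\notin R$ with $U_e=1$. Applying Definition~\ref{def:sketch} once for each added hyperedge shows that $\Phi(T)$ is a function of $(R,S,U)$.

Let $g$ be the indicator of a set of values of $\Phi$. The function $F(\theta)=\E_\theta\, g(\Phi(T))$ is multilinear, so
\[
\eta\,\partial_eF(\theta)=\eta\,\E[g(\Phi(T))\mid\xi_e=1]-\eta\,\E[g(\Phi(T))\mid\xi_e=-1]=\E[g(\Phi(T))\,\xi_e].
\]
Since $U$ is independent of $\xi$, conditioning on $(R,S,U)$ turns the right side into $\E[g(\Phi(T))X_e]$. Therefore, for every vector $z$,
\[
\eta\,|\langle\nabla F(\theta),z\rangle|\le\E|\langle X,z\rangle|\le(z^\top Jz)^{1/2}.
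\]
This holds at every point of $[\eta,1-\eta]^\EE$. Take $z=\theta'-\theta$, integrate along the segment from $\theta$ to $\theta'$, and maximize over $g$.
\end{proof}

\section{Swapping two vertices}\label{sec:swap}

Choose $(\CC,u,v)$ uniformly among the triples in which $u$ and $v$ lie in different clusters of $\CC$. Let $\CC'$ be obtained by exchanging $u$ and $v$, and put $\Delta=\theta_{\CC'}-\theta_\CC$. We write $\E_{\rm sw}$ for the average over this choice.

The triple $(\CC',u,v)$ is also uniform. Since $s\ge3$, different pairs $\{u,v\}$ lead from a given partition to different partitions. So, given either of $\CC,\CC'$, the other is uniform over
\[
M=n(n-s)/2\ge n^2/4
\]
possibilities.

\begin{lemma}\label{lem:swap}
We have $\Pi_{\le1}\Delta=0$, and $\|\Pi_{\le j}\Delta\|^2=O(n^j/B_j)$ for $2\le j\le d$. Moreover, $\E_{\rm sw}\Delta\Delta^\top=\sum_{j=2}^d\lambda_j\Pi_j$ with $0\le\lambda_j=O(1/B_j)$.
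\end{lemma}

\begin{proof}
By \eqref{eq:mean}, $W_j\Delta=\gamma_j(Y_j(\CC')-Y_j(\CC))$. This vanishes for $j=1$, and has squared norm $4\gamma_j^2\binom{s-1}{j-1}=O(s^{2d-j-1})$ for $j\ge2$. The first two claims now follow from \eqref{eq:W}. The matrix $\E_{\rm sw}\Delta\Delta^\top$ is invariant under permutations of $[n]$. By Lemma~\ref{lem:johnson} it equals $\sum_j\lambda_j\Pi_j$, where $\lambda_j=\E_{\rm sw}\|\Pi_j\Delta\|^2/\dim V_j$ and $\dim V_j=\Theta(n^j)$.
\end{proof}

Theorem~\ref{thm:sens} will handle the components $\Pi_j\Delta$ with $j\ge r$. The lower components are spread thinly over many hyperedges, and we handle them by likelihood ratios.

Call $x\in\R^\EE$ \emph{flat} if $\|x\|^2=O(\log n)$ and $\|x\|_\infty=O(\sqrt{\log n/n})$. For $\theta=\theta_\CC$ define
\[
L_x=\frac{d\PP_{\theta+x}}{d\PP_\theta},\qquad \langle x,x'\rangle_\CC=\sum_e\frac{x_ex'_e}{\theta_e(1-\theta_e)},\qquad\|x\|_\CC^2=\langle x,x\rangle_\CC.
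\]

\begin{lemma}\label{lem:LR}
Uniformly over flat $x,x'$ and $t,t'\in[0,2]$,
\begin{equation}\label{eq:mgf}
\log\E_\theta\big[L_x^tL_{x'}^{t'}\big]=\frac{t(t-1)}2\|x\|_\CC^2+\frac{t'(t'-1)}2\|x'\|_\CC^2+tt'\langle x,x'\rangle_\CC+o(1).
\end{equation}
If also $\|x\|_\CC^2\le2\kappa'\log n$ for constants $0\le\kappa'<\kappa$, then $\PP_{\theta+x}(L_x>n^\kappa)=o(1)$.
\end{lemma}

\begin{proof}
We have $L_x=\prod_e(1+x_e\zeta_e)$, where the $\zeta_e=\frac{T_e-\theta_e}{\theta_e(1-\theta_e)}$ are independent, bounded and centered under $\PP_\theta$, with variances $\frac1{\theta_e(1-\theta_e)}$. Expand $\log\E_\theta[(1+x_e\zeta_e)^t(1+x'_e\zeta_e)^{t'}]$ to second order and sum over $e$. The total error is $O(\sum_e(|x_e|^3+|x_e'|^3))=O(n^{-1/2}\log^{3/2}n)$, which proves \eqref{eq:mgf}. By Markov's inequality,
\[
\PP_{\theta+x}(L_x>n^\kappa)\le n^{-t\kappa}\,\E_\theta L_x^{1+t}\le(1+o(1))\,n^{t((1+t)\kappa'-\kappa)},
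\]
and this tends to zero for a small fixed $t>0$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $2\le r\le d$, let $\Phi$ be a sketch of size $b=o(B_r)$, and put $a=\Pi_{\le r-1}\Delta$. Fix $\tau\in\{0,\frac12\}$ and $0\le\kappa'<\kappa$. Assume that $\|(1-\tau)a\|_{\CC'}^2\le2\kappa'\log n$ for every swap. Then every function $\psi=\psi(\Phi(T),\CC,u,v)$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:transfer}
\E_{\rm sw}\E_{\theta_\CC+\tau a}\,\psi\le n^\kappa\,\E_{\rm sw}\E_{\theta_{\CC'}}\psi+o(1).
\end{equation}
When $r=2$, the factor $n^\kappa$ can be omitted. If $\kappa<2$, then every decoder satisfies
\begin{equation}\label{eq:fail}
\E_{\rm sw}\PP_{\theta_\CC+\tau a}(\hat\CC=\CC)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
The assumption and \eqref{eq:flat} show that $a$ is flat. Let $\eta=\frac12\min\{q,1-p\}$. For large $n$, the vectors
\[
\theta^{(1)}=\theta_\CC+\tau a,\qquad\theta^{(2)}=\theta_{\CC'}-(1-\tau)a
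\]
lie in $[\eta,1-\eta]^\EE$. Their difference is $\Delta-a=\sum_{j\ge r}\Pi_j\Delta$. The matrix $J$ of Theorem~\ref{thm:sens} does not depend on $(\CC,u,v)$, so Lemma~\ref{lem:swap} gives
\[
\E_{\rm sw}\TV_\Phi(\theta^{(1)},\theta^{(2)})^2\le\eta^{-2}\sum_{j\ge r}\lambda_j\tr(J\Pi_j)=O(b/B_r)=o(1).
\]
We may therefore replace $\theta^{(1)}$ by $\theta^{(2)}$ on the left of \eqref{eq:transfer}, at a cost of $o(1)$.

By Lemma~\ref{lem:LR}, the density of $\PP_{\theta^{(2)}}$ with respect to $\PP_{\theta_{\CC'}}$ is at most $n^\kappa$ outside an event of $\PP_{\theta^{(2)}}$-probability $o(1)$. This proves \eqref{eq:transfer}. When $r=2$ we have $a=0$, and the density is $1$.

Finally, take $\psi=\1\{\hat\CC=\CC\}$. On the right of \eqref{eq:transfer}, given $\CC'$ and $T$, the partition $\CC$ is still uniform over $M$ possibilities. The right side is thus at most $n^\kappa/M+o(1)$, which gives \eqref{eq:fail}.
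\end{proof}

\section{Lower bounds for sketches}\label{sec:lower}

\subsection{The size of a successful sketch}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
Let $b$ be the size of the sketch. Arrange the vertices in $s$ rows of length $k$, and count only the partitions whose clusters meet every row once. This shows that $|\mathfrak C|\ge(k!)^{s-1}\ge2^{(k-1)(s-1)}\ge2^{n/3}$. A decoder has at most $2^b$ outputs, so (2) holds if $b=o(n)$. Passing to subsequences, we may assume that $b=o(B_r)$.

If $r=2$, then $a=0$. If $r\ge3$ and $s\le c_0s_{r-1}$, then Lemma~\ref{lem:swap} and \eqref{eq:B} give $\|a\|_{\CC'}^2=O(c_0^{2d-r}\log n)$. We choose $c_0$ so that this is at most $\frac14\log n$. In both cases Lemma~\ref{lem:transfer} applies with $\tau=0$, $\kappa'=1/8$ and $\kappa=1/4$, and \eqref{eq:fail} is statement (2).

For (3), write $C(u)$, $C'(u)$ and $\hat C(u)$ for the clusters of $u$ in $\CC$, $\CC'$ and $\hat\CC$. Take
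\[
\psi=\frac{|(\hat C(u)\cap C(u))\setminus\{u\}|}{s-1}.
\]
The left side of \eqref{eq:transfer} is then the expected fraction in (3). On the right side, $C(u)\setminus\{u\}=C'(v)\setminus\{v\}$, and given $(\CC',u,T)$ the vertex $v$ is uniform outside $C'(u)$. Each vertex therefore lies in $C'(v)$ with conditional probability at most $1/(k-1)$, so the average of $\psi$ is at most $1/(k-1)$. This finishes the case $r=2$. For $r\ge3$ we have $k\ge\sqrt n$, so $n^{1/4}/(k-1)\to0$.
\end{proof}

\subsection{The sharp constant}
To reach $s^*$ we use $\tau=\frac12$. The additional step is to show that a shift by $a/2$, for a random swap, cannot be detected even in the full hypergraph. For $d\ge3$ put
\[
\gamma=\gamma_2,\qquad\nu=q(1-q)\binom{n-4}{d-2},\qquad\rho=\frac{(s-1)\gamma^2}{\nu}.
\]
If $s=\Theta(s^*)$, then \eqref{eq:sstar} gives, for large $n$,
\begin{equation}\label{eq:rho}
\rho=(4+o(1))(s/s^*)^{2d-3}\log n,\qquad n^{1/3}\le s\le n^{1/2}.
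\end{equation}

\begin{lemma}\label{lem:mix}
Let $d\ge3$, $s=\Theta(s^*)$ and $s\le(1-\eps)s^*$. Put $x=\frac12\Pi_{\le2}\Delta$. For large $n$, both $\|x\|_\CC^2$ and $\|x\|_{\CC'}^2$ are at most $4(1-\eps)\log n$. For each $\CC$, the average of $\PP_{\theta_\CC+x}$ over the $M$ swaps is within total variation distance $o(1)$ of $\PP_{\theta_\CC}$.
\end{lemma}

\begin{proof}
Let $y=Y(\CC')-Y(\CC)$. This vector equals $-1$ on the pairs joining $u$ or $v$ to the rest of its old cluster, $+1$ on the pairs joining it to the rest of its new cluster, and $0$ elsewhere. Since $\Pi_{\le1}\Delta=0$, Lemma~\ref{lem:johnson} and \eqref{eq:mean} give
\[
\binom{n-4}{d-2}\,2x=W_2^\top W_2\Delta=\gamma W_2^\top y.
\]
In particular $|x_e|=O((s/n)^{d-2})$, and $x_e=0$ unless $e$ contains $u$ or $v$.

Let $\tilde\Delta,\tilde x,\tilde y$ come from a second swap of the same $\CC$. Then $\langle x,\tilde x\rangle=\frac12\langle x,\tilde\Delta\rangle=\gamma^2\langle y,\tilde y\rangle/(4\binom{n-4}{d-2})$. Only $O(s^{d-1})$ sets in the support of $x$ lie inside a cluster of $\CC$. Their contribution to either inner product is $O(s^{d-1}(s/n)^{2d-4})=O(\rho(s/n)^{d-2})=o(1)$. All other sets in the support have $\theta_e=q$, so
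\begin{equation}\label{eq:gram}
\langle x,\tilde x\rangle_\CC=\rho\,\frac{\langle y,\tilde y\rangle}{4(s-1)}+o(1).
\end{equation}
Since $\|y\|^2=4(s-1)$, we get $\|x\|_\CC^2=\rho+o(1)$, and the same holds for $\CC'$ by symmetry. The first claim follows from \eqref{eq:rho}, and $x$ is flat by \eqref{eq:flat}.

From the description of $y$ we have $\langle y,\tilde y\rangle\le4\omega(s-1)+4$, with $\omega$ as follows. The last column bounds the probability of each case for two independent swaps.
\begin{center}
\begin{tabular}{lcc}
\hline
The two swapped pairs & $\omega$ & Probability\\
\hline
are disjoint & $0$ & $1$\\
share one vertex, and the other two are in different clusters & $1/4$ & $O(1/n)$\\
share one vertex, and the other two are in the same cluster & $1/2$ & $O(s/n^2)$\\
are equal & $1$ & $O(1/n^2)$\\
\hline
\end{tabular}
\end{center}
As $\rho=o(s)$, \eqref{eq:gram} gives $\langle x,\tilde x\rangle_\CC\le\omega\rho+o(1)$.

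Let $\Lambda=n^{2-\eps}$ and $L_x^\circ=L_x\1\{L_x\le\Lambda\}$. All expectations below are under $\PP_{\theta_\CC}$. Lemma~\ref{lem:LR} with $\kappa'=2-2\eps$ gives $\E L_x^\circ=1-o(1)$. With $t=1/(1+\omega)$, equation \eqref{eq:mgf} gives
\[
\E[L_x^\circ L_{\tilde x}^\circ]\le\Lambda^{2-2t}\,\E[(L_xL_{\tilde x})^t]\le\Lambda^{2-2t}e^{t(t-1)\rho+t^2\omega\rho+o(1)}=(1+o(1))\Lambda^{2\omega/(1+\omega)}.
\]
Let $\bar L$ and $\bar L^\circ$ be the averages of $L_x$ and $L_x^\circ$ over the $M$ swaps. Summing over the four cases,
\[
\E(\bar L^\circ)^2\le1+o(1)+O\!\left(\frac{\Lambda^{2/5}}n+\frac{s\Lambda^{2/3}}{n^2}+\frac\Lambda{n^2}\right)=1+o(1),
\]
because $s\le\sqrt n$. Hence $\bar L^\circ\to1$ in $L^2$. Also $\E|\bar L-\bar L^\circ|=1-\E\bar L^\circ=o(1)$. Thus $\E|\bar L-1|=o(1)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(2)]
The range $s\le c_0s_2$ is covered by Theorem~\ref{thm:main}(2) with $r=3$. So we may assume that $s=\Theta(s^*)$. Let $a=\Pi_{\le2}\Delta$. By Lemma~\ref{lem:mix}, a decoder succeeds with probability
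\[
\E_{\rm sw}\PP_{\theta_\CC}(\hat\CC=\CC)=\E_{\rm sw}\PP_{\theta_\CC+a/2}(\hat\CC=\CC)+o(1).
\]
This is $o(1)$ by \eqref{eq:fail}, with $r=3$, $\tau=\frac12$, $\kappa'=2-2\eps$ and $\kappa=2-\eps$.
\end{proof}

\section{Correctness of the sketching algorithm}\label{sec:alg}

\begin{lemma}\label{lem:G}
Let $50n\log n\le m<N=\binom nr$. For large $n$ there is $G\in\{\pm1\}^{m\times N}$ such that
\[
\|Gy\|^2=\Omega\big((m/N)\,\|G\|^2\|y\|^2\big)
\]
for all $y=Y_r(\DD)-Y_r(\CC)$ with $\CC,\DD\in\mathfrak C$. The implicit constant is absolute.
\end{lemma}

\begin{proof}
A uniformly random sign matrix has $\|G\|=O(\sqrt N)$ with probability $1-o(1)$ \cite[Theorem~4.4.5]{Ver}. For each fixed $y$, we have $\|Gy\|^2\ge\frac m2\|y\|^2$ except with probability at most $e^{-m/24}$ \cite{Ach}. There are at most $n^{2n}$ vectors $y$ to consider, and $n^{2n}e^{-m/24}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
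The sketch consists of at most $m$ integers of magnitude $O(n^d)$, so its size is $O(m\log n)$.

Fix $\CC$, and let $\DD=\{D_1,\dots,D_k\}\ne\CC$. Call the nonempty sets $C_i\cap D_j$ \emph{pieces}, and let $h$ be the number of vertices in pieces of size at most $s/2$. A cluster of either partition contains at most one larger piece. So we can label the clusters of $\DD$ in such a way that only these $h$ vertices can change label. It follows that $h\ge1$, and that at most $n^{2h}$ partitions have a given value of $h$.

Each of the $h$ vertices is separated by $\DD$ from at least $s/2$ members of its cluster in $\CC$. This gives at least $hs/4$ separated pairs. Each such pair lies in $\binom{s-2}{r-2}$ of the $r$-subsets of its cluster, so $y=Y_r(\DD)-Y_r(\CC)$ satisfies
\[
\|y\|^2\ge\frac{hs}4\binom{s-2}{r-2}\Big/\binom r2=\Omega(hs^{r-1}).
\]

Put $z=GW_r(\theta_\DD-\theta_\CC)=\gamma_rGy$. If $\DD$ fits the sketch at least as well as $\CC$, then $\langle T-\theta_\CC,W_r^\top G^\top z\rangle\ge\|z\|^2/2$. By Hoeffding's inequality, this has probability at most $\exp(-\|z\|^2/(2\|W_r\|^2\|G\|^2))$. By \eqref{eq:W}, Lemma~\ref{lem:G} and \eqref{eq:B},
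\[
\frac{\|z\|^2}{2\|W_r\|^2\|G\|^2}=\Omega\!\left(h\min\Big\{1,\frac mN\Big\}\frac{n^r}{B_r}\right)=\Omega(c_1h\log n),
\]
with implicit constants independent of $c_1$. Choose $c_1$ so that this is at least $3h\log n$. The failure probability is then at most $\sum_{h\ge1}n^{2h}n^{-3h}=O(1/n)$.
\end{proof}

\section{Exact recovery from the adjacency matrix}\label{sec:adj}

It remains to prove Theorem~\ref{thm:sharp}(1). The preceding error bound holds with $r=2$ and $G=I$ whenever $s\ge c_1s_2$. In that case least squares amounts to maximizing $\langle A,Y(\DD)\rangle$, since all the vectors $Y(\DD)$ have the same number of ones. We may therefore assume that $(1+\eps)s^*\le s=O(s^*)$. For large $n$, \eqref{eq:rho} then gives
\[
\rho\ge4(1+\eps)\log n,\qquad k\le n^{2/3}.
\]

Fix $\delta\in(0,\frac12)$ with $1/(1-\delta)<1+\eps/4$. In this section implicit constants may also depend on $\delta$. Given $\DD\ne\CC$, call $C_i$ \emph{intact} if it has a piece of size at least $(1-\delta)s$, and \emph{broken} otherwise. Let $K_1$ and $K_2$ count the pairs separated by $\DD$ inside intact and broken clusters, respectively. Put
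\[
K=K_1+K_2,\qquad Q(\DD)=\big(K_1+\tfrac32K_2\big)/s.
\]
Broken clusters receive extra weight because the noise inside them can be bounded for all $\DD$ at once.

\begin{lemma}\label{lem:tail}
There is an event $\mathcal G$ of probability $1-o(1)$ such that, for large $n$ and all $\DD\ne\CC$,
\[
\PP_{\theta_\CC}\big(\mathcal G\text{ and }\langle A,Y(\DD)\rangle\ge\langle A,Y(\CC)\rangle\big)\le n^{-(1+\eps/2)Q(\DD)}.
\]
\end{lemma}

\begin{proof}
Let $Z=A-\E A$, and let $Z_i$ be the symmetric $s\times s$ matrix of its entries on $C_i$, with zero diagonal. For a unit vector $z$, the form $z^\top Z_iz$ is linear in $T-\theta_\CC$. By \eqref{eq:W}, its coefficient vector has squared norm $O(\nu)$. Hoeffding's inequality gives $|z^\top Z_iz|=O(\sqrt{s\nu})$ except with probability $2e^{-3s}$. The unit sphere has a $\frac14$-net of size at most $9^s$, and $\|Z_i\|$ is at most twice the maximum of $|z^\top Z_iz|$ over this net. Since $k9^se^{-3s}\to0$, we have $\max_i\|Z_i\|=O(\sqrt{s\nu})$ on an event $\mathcal G$ of probability $1-o(1)$.

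The partition $\DD$ joins exactly $K$ pairs that $\CC$ separates, so
\[
\langle A,Y(\DD)-Y(\CC)\rangle=-\gamma K+\langle Z,Y(\DD)-Y(\CC)\rangle.
\]
The sum of $Z$ over the separated pairs of $C_i$ is $\frac12(\1^\top Z_i\1-\sum_P\1_P^\top Z_i\1_P)$, where $P$ runs over the pieces of $C_i$. On $\mathcal G$ its magnitude is at most $s\|Z_i\|=O(\gamma s^2/\sqrt\rho)$. A broken cluster has at least $\delta s^2/2$ separated pairs, so the broken clusters together contribute $o(\gamma K)$. The event in the lemma therefore implies
\begin{equation}\label{eq:dev}
\langle Z,y\rangle\ge(1-o(1))\gamma K,
\end{equation}
where now $y$ is $+1$ on the $K$ newly joined pairs, $-1$ on the $K_1$ separated pairs of intact clusters, and $0$ elsewhere.

Write $\langle Z,y\rangle=\langle w,T-\theta_\CC\rangle$ with $w=W_2^\top y$, and note that $\|w\|_\infty\le\binom d2$. The support of $y$ is a graph of maximum degree at most $2s$. Grouping pairs of its edges by the size of their union gives
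\[
\|w\|^2\le\|y\|^2\left[\binom{n-2}{d-2}+4s\binom{n-3}{d-3}+ns\binom{n-4}{d-4}\right]=(1+o(1))\binom{n-4}{d-2}\|y\|^2,
\]
where the last term in brackets is zero if $d=3$. At most $\binom{s-2}{d-2}\|y\|^2$ sets in the support of $w$ lie inside a cluster. Hence $\langle Z,y\rangle$ has variance at most $(1+o(1))\nu(K+K_1)$.

Take $t=\gamma/(2\nu)$. Since $t\|w\|_\infty=o(1)$, we have $\log\E e^{t\langle Z,y\rangle}\le(1+o(1))t^2\nu(K+K_1)/2$. By Markov's inequality, \eqref{eq:dev} has probability at most
\[
\exp\left(-(1-o(1))\frac{\gamma^2}{\nu}\Big(\frac K2-\frac{K+K_1}8\Big)\right)\le\exp\left(-(1-o(1))\frac\rho4\,Q(\DD)\right).
\]
All error terms are uniform in $\DD$, and $\rho\ge4(1+\eps)\log n$.
\end{proof}

The \emph{type} of $\DD$ is the triple $(h,\ell,g)$ defined as follows. The number $h$ counts the vertices of intact clusters that lie outside the largest piece of their cluster. The number $\ell$ counts the broken clusters. The number $g$ counts the vertices of broken clusters that lie in pieces of size less than $\delta s$.

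\begin{lemma}\label{lem:count}
If $\DD\neq\CC$ has type $(h,\ell,g)$, then $1\le h+\ell+g=O(Q(\DD))$. For large $n$, at most $n^{(1+\eps/4)Q(\DD)}$ partitions have this type.
\end{lemma}

\begin{proof}
If $h=\ell=0$, then $\DD=\CC$. Counting separated pairs gives
\begin{equation}\label{eq:type}
K_1\ge(1-\delta)sh,\qquad K_2\ge(1-\delta)sg/2,\qquad K_2\ge\delta s^2\ell/2.
\end{equation}
This proves the first claim.

Given a partition of this type, label its clusters so that the largest piece of each intact $C_i$ lies in $D_i$. The partition is then determined by the following data.
\begin{itemize}
\item The broken clusters, and for each one a list of $\lfloor1/\delta\rfloor$ labels that includes the labels of its pieces of size at least $\delta s$. There are at most $k^{\ell(1+1/\delta)}$ choices.
\item For each vertex of a broken cluster, either the position of its label in that list or a mark saying that its piece is smaller than $\delta s$. There are at most $(1+1/\delta)^{s\ell}$ choices.
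\item The labels of the $g$ marked vertices. There are at most $k^g$ choices.
\item The $h$ vertices that leave intact clusters, and their new labels. If one of them gets label $j$, then some vertex has left $C_j$. So $C_j$ is broken or contains one of these $h$ vertices. There are thus at most $\binom nh(h+\ell)^h\le n^he^{h+\ell}$ choices.
\end{itemize}
Since $\log k\le s$ and $k\le n^{2/3}$, the product is at most $n^{h+2g/3}e^{O(h+s\ell)}$. By \eqref{eq:type},
\[
h+\frac{2g}3\le\frac{K_1+\frac43K_2}{(1-\delta)s}\le\frac{Q(\DD)}{1-\delta},\qquad h+s\ell=O(Q(\DD)).
\]
The second claim follows from the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1)]
For each type that occurs, let $Q_0$ be the least value of $Q$ on that type. By Lemmas~\ref{lem:tail} and~\ref{lem:count}, the probability that $\mathcal G$ holds and some partition of this type scores at least as high as $\CC$ is at most
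\[
n^{(1+\eps/4)Q_0}\,n^{-(1+\eps/2)Q_0}=n^{-\eps Q_0/4}\le n^{-c(h+\ell+g)}
\]
for a constant $c>0$. The sum over all $(h,\ell,g)\ne(0,0,0)$ is $(1-n^{-c})^{-3}-1=o(1)$.
\end{proof}

\section{Remaining gaps}

Our upper and lower bounds on the size of a sketch differ by a factor $\log^2n$. For $r\ge3$, we locate the transition at $s_r$ only up to a constant factor.

It is also natural to ask what changes when the decoder must run in polynomial time. When $s$ is a large multiple of $\sqrt n$, the spectral step of \cite{CZ} works with $n^2$ numbers, while $n^{3/2+o(1)}$ bits suffice for an unrestricted decoder. We do not know whether an efficient decoder can succeed there with $n^{2-\Omega(1)}$ bits.

\end{document}
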